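# Bi-Criteria Metric Distortion Between Sum and Max

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bi-criteria metric distortion, a rule sees only the voters' rankings and elects a committee. Each voter pays the distance to the nearest member, and the outcome is compared with the best single candidate. On the line, when no voter is equidistant from two candidates, two seats are known to match this benchmark for the sum of the voters' costs, and four for their maximum. We ask how many seats a deterministic rule needs, in the same model, for the objectives in between.

Among the $\ell_p$-norms, the two known cases turn out to be the only ones where a bounded committee suffices. For $n$ voters and fixed $1<p<\infty$, the required size is $4\ln\ln n/\ln\frac{p}{p-1}\pm O_p(1)$. We also determine it up to an absolute constant factor when $p$ varies with $n$. It peaks at $\Theta(\sqrt{\log n})$, and one committee of that size works for all $p$ at once. Matching the benchmark for all symmetric norms at once takes $\Theta(\log n)$ seats. Finally, for fixed $1<p<\infty$, the optimal distortion of $k$ seats tends to $1$ doubly exponentially on the line, whereas it is $1+\Theta(k^{-1/p})$ in the plane and in general metrics.

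## 1 Introduction

Voters can usually rank candidates, but can rarely say how much they prefer one to another. Metric distortion [1] measures what this costs. Voters and candidates are points of an unknown metric space, rankings follow distances, and a rule is judged by its worst-case approximation of the optimal social cost. For a single winner, the best deterministic ratio is $3$ [1, 10].

Banihashem et al. [3] proposed electing several candidates while keeping one candidate as the benchmark. On the line, they removed the loss entirely. Two candidates near the median voter suffice for the utilitarian objective, and four near the extreme voters suffice for the egalitarian one. These objectives are the $\ell_1$- and $\ell_\infty$-norms of the vector of voter costs. It is tempting to expect that a few more seats would handle everything between them, including the quadratic loss that is standard in spatial models of voting. This raises the question of this paper: *how many seats are needed to match the best single candidate under an $\ell_p$-norm, or under many norms at once?*

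The answer does not interpolate between two and four. It grows with the number of voters for every $1<p<\infty$, and it is not monotone in $p$.

### 1.1 Our contribution

All rules in this paper are deterministic, and the number of candidates is unrestricted. As in [3], no voter is equidistant from two candidates. A committee *matches* a norm if, for every placement consistent with the rankings, its cost is at most that of the best single candidate. Let $k_p(n)$ be the least number of seats that suffices to match $\ell_p$ in every $n$-voter election on the line, where $n\ge2$. Write
$$p'=\frac p{p-1},\qquad \Lambda_p(x)=\frac{4\ln(1+x/p^2)}{\ln p'}.$$

Our first result determines $k_p(n)$ over the whole range of $p$.

**Theorem 1.** *For all $1<p<\infty$ and $n\ge2$,*
$$\big\lfloor\Lambda_p(\tfrac1{16}\ln n)\big\rfloor\le k_p(n)\le\Lambda_p(6\ln n)+35 .$$

Hence $k_p(n)=\Theta(1+\Lambda_p(\ln n))$ with absolute constants. For fixed $p$ the two bounds differ by $O_p(1)$. For example, quadratic loss requires $4\log_2\log_2n\pm O(1)$ seats. The size is bounded when $p\le1+1/\ln n$ or $p\ge\ln n$. The next theorem locates its peak.

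**Theorem 2.** *On the line, a rule with $O(\sqrt{\log n})$ seats matches every $\ell_p$-norm, $1\le p\le\infty$, with the same committee. The single norm with $p=\sqrt{\ln n}$ already requires $\Omega(\sqrt{\log n})$ seats.*

For all symmetric norms together, there is a threshold at distortion $2$.

**Theorem 3.** *On the line, three seats give 1-distortion at most $2$ for all symmetric norms simultaneously, and $4\lceil\log_2n\rceil+3$ seats match all of them. For every fixed $\rho\in[1,2)$, simultaneous 1-distortion at most $\rho$ requires $\Omega(\log n)$ seats.*

Lastly, we fix the number of seats and allow any number of voters.

**Theorem 4.** *Let $1<p<\infty$ and $k\ge31$. The optimal 1-distortion of $k$ seats under $\ell_p$ is $1+\exp(-\Theta_p((p')^{k/4}))$ on the line. In the Euclidean plane and in general metrics, it lies between $1+k^{-1/p}$ and $1+40k^{-1/p}$.*

| Objective on the line | Seats needed to match | Source |
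|---|---|---|
| $\ell_1$ | $2$ | [3] |
| $\ell_\infty$ | $4$ | [3] |
| $\ell_p$, fixed $1<p<\infty$ | $4\ln\ln n/\ln p'\pm O_p(1)$ | Theorem 1 |
| Hardest $\ell_p$, or all $\ell_p$ at once | $\Theta(\sqrt{\log n})$ | Theorem 2 |
| All symmetric norms at once | $\Theta(\log n)$ | Theorem 3 |

*Table 1: Optimal committee sizes for $n$ voters.*

The double logarithm has a short explanation. Suppose a fraction $\theta$ of the voters lies at distance $1$ from the rest. It pulls the ideal position of a candidate by about $\theta^{1/(p-1)}$, which is worth about $\theta^{p'}$ per voter in the $p$-th power of the cost. A committee that misses this candidate can recover the loss by serving a still more extreme fraction of size about $\theta^{p'}$. Our rule therefore places seats at the tail quantiles $\theta,\theta^{p'},\theta^{(p')^2},\dots$ The main step in the lower bound is a single preference profile that forces four seats for every such step.

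### 1.2 Related works

The closest work is [3], which introduced the model and treated $p\in\{1,\infty\}$. For the sum in general metrics, Peters [12] obtained 1-distortion $1+O(1/k)$ from the undominated committees of Charikar et al. [7]. The general-metric and planar bounds of Theorem 4 are direct extensions of his argument and of the planar example in [3]. Our main results are those on the line.

Simultaneous guarantees for many norms were introduced to metric distortion by Goel, Krishnaswamy and Munagala [11], under the name fairness ratio. A single winner can achieve ratio $3$ [10].

A different line of work compares a committee with the best committee of a prescribed size. Distortion is then unbounded in general [6], which has motivated distance queries [9, 13] and extra seats [5]. Burkhardt et al. [5] treat $\ell_p$ objectives when the voters are the candidates, and obtain constant distortion with polylogarithmically many seats for a fixed benchmark size. Their rings of geometrically growing size are the nearest precedent for the dyadic quantiles behind Theorem 3.

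Recovering the order of the candidates on a line is well understood [8, 2, 3]; we include a short proof of the version we need. Rankings are also used to locate the midpoint of two candidates in [9].

## 2 Preliminaries

**Election.** There is a set $V$ of $n$ voters and a finite set $C$ of candidates. Each voter $v$ has a strict ranking $\succ_v$ with first choice $\operatorname{top}(v)$. A placement in a metric space is *consistent* if $c\succ_v c'$ exactly when $d(v,c)<d(v,c')$. Voters may share a location with each other or with a candidate. On the line, we identify voters and candidates with their positions.

**Social cost.** For a nonempty committee $S\subseteq C$, let $d(v,S)=\min_{c\in S}d(v,c)$. Given a norm on $\mathbb R^V$, let $\operatorname{cost}(S)=\|(d(v,S))_{v\in V}\|$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. The *top-$\ell$* norm is the sum of the $\ell$ largest absolute values. By Ky Fan's dominance theorem [4, Chapter IV], if $\|x\|\le\|y\|$ for every top-$\ell$ norm, then the same holds for every symmetric norm.

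**Voting rule and distortion.** A rule with $k$ seats maps the rankings to a committee of at most $k$ candidates. Its *1-distortion* is at most $\rho$ if $\operatorname{cost}(S)\le\rho\cdot\min_{c\in C}\operatorname{cost}(c)$ for every election and every consistent placement in the space under consideration. Matching is the case $\rho=1$.

## 3 Line metric election: the quantile rule

Call a candidate *dominated* if all voters prefer some one other candidate to it, and let $U$ be the set of undominated candidates. Every first choice is in $U$. Every dominated candidate is dominated by a member of $U$, so it suffices to compare a committee with the members of $U$. If $|U|=1$, we elect that candidate.

**Lemma 5.** *The rankings determine the left-to-right order of $U$ up to reflection. The rightmost member of $U$ is the first choice of some voter.*

*Proof.* Let $a<b$ be in $U$. Each is preferred to the other by some voter, so their midpoint lies between the two extreme voters. Thus the leftmost voter ranks $U$ from left to right, and the rightmost voter ranks it from right to left. This proves the second claim, and shows that some two voters rank $U$ in opposite orders.

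For any two such voters, every midpoint lies between them. The one on the left therefore ranks $U$ from left to right. ∎

Fix this order, reflecting the placement if necessary. For $c\in U$, let $c^-$ and $c^+$ be its left and right neighbors in $U$. Instructions involving a neighbor that does not exist are skipped. We repeatedly use the following fact, valid for $a\in U$:
$$\operatorname{top}(v)<a\ \Rightarrow\ v<a,\qquad \operatorname{top}(v)>a\ \Rightarrow\ v>a.\tag{1}$$
The *inner voters* of an interval $(a,b)$ are those with $a<\operatorname{top}(v)<b$.

The rule has two parts. The first shortens an interval whose endpoints are already in the committee $S$.

> **Algorithm 1: Bisect$(a,b)$**
> 1. If some inner voter prefers $a$ to $b$, let $u$ be the rightmost first choice among such voters. Add $u,u^-$ to $S$ and return the interval $(a,u^-)$.
> 2. If some inner voter prefers $b$ to $a$, let $w$ be the leftmost first choice among such voters. Add $w,w^+$ to $S$ and also return $(w^+,b)$.

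To *refine* an interval, we bisect it and then bisect each returned interval. This adds at most $12$ candidates.

The second part places seats at prescribed quantiles. Put $N=n/2$.

> **Algorithm 2: Quantiles**
>
> *Input:* the rankings, thresholds $1=\theta_0>\theta_1>\dots>\theta_T>0$, and a set $B\subseteq\{0,\dots,T-1\}$.
> 1. Choose $g\in U$ such that at least $N$ voters have first choice $\le g$ and at least $N$ have first choice $\ge g$. Set $S=\{g^-,g,g^+\}$.
> 2. For $1\le i\le T$, let $r_i$ be the rightmost member of $U$ such that at least $\theta_iN$ voters have first choice $\ge r_i$. Add $r_i,r_i^-$ to $S$.
> 3. Set $a_0=g^+$ and $a_i=\max(r_i,g^+)$ for $i\ge1$. For $i<T$, *zone $i$* is $(a_i,b_i)$ with $b_i=r_{i+1}^-$. Zone $T$ is $(a_T,\infty)$. Refine every nonempty zone with index in $B$.
> 4. Repeat steps 2 and 3 in mirror image to the left of $g$.

The committee has at most $3+4T+24|B|$ members.

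### 3.1 Analysis

We first record what refinement achieves.

**Lemma 6.** *After $(a,b)$ is refined, every inner voter $v$ has $\operatorname{top}(v)\in S$ or $d(v,S)\le(b-a)/8$.*

*Proof.* Consider step 1 of Bisect, and a voter $v^*$ who defines $u$. By (1), $u^-<v^*<(a+b)/2$, so $(a,u^-)$ has at most half the length of $(a,b)$. Every inner voter who prefers $a$ has first choice in $\{u,u^-\}$ or in $(a,u^-)$. Step 2 is symmetric.

After two rounds, an inner voter whose first choice is not in $S$ is therefore inner to an interval of length at most $(b-a)/4$ with endpoints in $S$. By (1), the voter lies in that interval. ∎

We now compare $S$ with a candidate $c\in U\setminus S$. By symmetry, assume $c>g^+$.

**Lemma 7.** *The candidate $c$ lies in some zone $i$, and:*

1. *at least $N$ voters have first choice $<a_i$;*
2. *at most $\theta_iN$ voters have first choice $>a_i$;*
3. *if $i<T$, at least $\theta_{i+1}N$ voters have first choice $>b_i$.*

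*If $T\ge1$ and $\theta_TN\le1$, then $i<T$.*

*Proof.* Take the largest $i$ with $a_i<c$. If $i<T$, then $c\le r_{i+1}$, and $c\notin S$ gives $c<b_i$. The three counts follow from the definitions of $g$, $r_i$ and $r_{i+1}$. If $T\ge1$ and $\theta_TN\le1$, then Lemma 5 shows that $r_T$ is the rightmost member of $U$. Zone $T$ then contains no member of $U$. ∎

The next lemma gives three conditions under which the voters outside a zone compensate for the losses inside it.

**Lemma 8.** *Let $c$ lie in zone $i<T$. Then $\sum_v\phi(d(v,S))\le\sum_v\phi(d(v,c))$ in each of the following cases.*

- *(a) $\theta_{i+1}\ge\theta_i/2$, and $\phi:[0,\infty)\to[0,\infty)$ is convex with $\phi(0)=0$.*
- *(b) $i\in B$ and $\theta_{i+1}\ge4^{-p}\theta_i$, and $\phi(x)=x^p$ with $p\ge1$.*
- *(c) $\theta_i\le4^{-p}$ and $\theta_{i+1}\ge(5/6)^p\theta_i^{p'}$, and $\phi(x)=x^p$ with $p>1$.*

*Proof.* Rescale so that $b_i-a_i=2$; the class of functions in (a) is closed under rescaling. Put $\alpha=c-a_i$ and $\beta=b_i-c$, so that $\alpha+\beta=2$. In all cases $\phi$ is nondecreasing and superadditive.

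By (1), a voter with first choice $<a_i$ has $d(v,c)\ge d(v,S)+\alpha$, and so saves at least $\phi(\alpha)$ under $S$. Likewise, a voter with first choice $>b_i$ saves at least $\phi(\beta)$. By Lemma 7, the total saving of these voters is at least
$$N\big(\phi(\alpha)+\theta_{i+1}\phi(\beta)\big).\tag{2}$$
Voters whose first choice is in $S$ lose nothing. There are at most $\theta_iN$ inner voters, and each has
$$d(v,S)\le1\qquad\text{and}\qquad d(v,S)\le d(v,c)+\alpha.$$

In case (a), the total loss is at most $\theta_iN\phi(1)\le\frac12\theta_iN(\phi(\alpha)+\phi(\beta))$, which is at most (2).

In case (b), Lemma 6 bounds the total loss by $\theta_iN4^{-p}\le\theta_{i+1}N$. This is at most (2), because $\max(\alpha,\beta)\ge1$.

In case (c), each inner voter loses at most $\min(1,p\alpha)$. If $\alpha\ge1/4$, the total loss is at most $\theta_iN\le N\alpha^p$. Otherwise $\beta>7/4$. Since $35/24>e^{1/e}$ and $e^{p/e}\ge p$, we have
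$$\theta_{i+1}\beta^p\ge(35/24)^p\,\theta_i^{p'}\ge(p-1)\theta_i^{p'}.$$
Young's inequality now gives
$$\theta_i\,p\alpha\le\alpha^p+(p-1)\theta_i^{p'}\le\alpha^p+\theta_{i+1}\beta^p.$$
Again the loss is at most (2). ∎

It remains to handle the outermost zone.

**Lemma 9.** *If $c$ lies in zone $T$, then $\operatorname{cost}(S)\le2\operatorname{cost}(c)$ for every symmetric norm. Under $\ell_p$ with $p<\infty$, the factor is at most $1+\theta_T^{1/p}$.*

*Proof.* Let $\alpha=c-a_T$. Let $L$ and $M$ be the sets of voters with first choice $<a_T$ and $>a_T$, respectively. By (1), for every voter $v$,
$$d(v,S)\le d(v,c)+\alpha\mathbf 1_M(v),\qquad d(v,c)\ge\alpha\mathbf 1_L(v).$$
Thus $\operatorname{cost}(S)\le(1+\|\mathbf 1_M\|/\|\mathbf 1_L\|)\operatorname{cost}(c)$. Lemma 7 gives $|M|\le\theta_T|L|$. ∎

## 4 Upper bounds

### 4.1 A single $\ell_p$-cost objective

For $1<p<\infty$, run Algorithm 2 with
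$$B=\{0\},\qquad\theta_1=4^{-p},\qquad\theta_{i+1}=(5/6)^p\theta_i^{p'}\quad(i\ge1).$$
It uses at most $4T+27$ seats. Lemma 8(b) applies to zone $0$, and Lemma 8(c) applies to zones $1,\dots,T-1$. Solving the recurrence gives
$$\ln\frac1{\theta_{i+1}}=(p')^ip\ln4+p(p-1)\big((p')^i-1\big)\ln\tfrac65\ \ge\ \frac{p^2}6\big((p')^i-1\big).\tag{3}$$

*Proof of the upper bound in Theorem 1.* Take $T=1+\lceil\Lambda_p(6\ln n)/4\rceil$. By (3), $\theta_T\le1/n$. Lemmas 7 and 8 then show that $S$ matches $\ell_p$. Its size is at most $4T+27\le\Lambda_p(6\ln n)+35$. ∎

Stopping earlier gives a guarantee that does not depend on $n$.

*Proof of the upper bound for the line in Theorem 4.* Take $T=\lfloor(k-27)/4\rfloor\ge1$. By Lemmas 8 and 9 and the equality in (3), the 1-distortion is at most
$$1+\theta_T^{1/p}\le1+4^{-(p')^{T-1}}=1+\exp\big(-\Omega_p((p')^{k/4})\big).\qquad∎$$

### 4.2 Simultaneous objectives

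To serve every $p$, we choose the thresholds so that each zone satisfies condition (b) for large $p$ and condition (c) for the remaining $p$.

*Proof of the upper bound in Theorem 2.* Take $\theta_i=2^{-i(i+1)/2}$ and $T=\lceil\sqrt{2\log_2n}\,\rceil$, and refine all zones $i<T$. The committee has at most $28T+3$ members. Also $\theta_T\le1/n$ and $\theta_{i+1}=2^{-(i+1)}\theta_i$.

Fix $1<p<\infty$ and a zone $i<T$. If $2p\ge i+1$, Lemma 8(b) applies. Otherwise $i+1>2p>2$, so $i\ge2$ and $\theta_i\le2^{-(i+1)}\le4^{-p}$. Moreover, $i>2p-2$ gives
$$\theta_i^{p'}=\theta_i\,2^{-(i+1)i/(2p-2)}\le\theta_{i+1},$$
so Lemma 8(c) applies. The committee does not depend on $p$, so the cases $p=1$ and $p=\infty$ follow by taking limits. ∎

*Proof of the upper bounds in Theorem 3.* With $T=0$, Lemma 9 gives factor $2$ using three seats.

For matching, take $\theta_i=2^{-i}$, $T=\lceil\log_2n\rceil$ and $B=\emptyset$. Lemma 8(a) applies to $\phi(x)=(x-s)_+$ for every $s\ge0$. The top-$\ell$ norm of a nonnegative vector $x$ equals
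$$\min_{s\ge0}\Big(\ell s+\sum_v(x_v-s)_+\Big).$$
Hence $S$ costs no more than any candidate under any top-$\ell$ norm. Ky Fan's theorem completes the proof. ∎

### 4.3 General metrics

We use the following result of Charikar et al. [7], with the constant rounded up. Every election has a committee $S$ of at most $k$ candidates such that each candidate is preferred to all members of $S$ by at most $10n/k$ voters. For $p=1$, the argument below is that of Peters [12].

*Proof of the general upper bound in Theorem 4.* Fix $c\notin S$ and let $\Delta=\min_{s\in S}d(c,s)$. Let $M$ be the set of voters who prefer $c$ to all of $S$. Every voter satisfies $d(v,S)\le d(v,c)+\Delta\mathbf 1_M(v)$. Every voter outside $M$ satisfies $\Delta\le2d(v,c)$, and there are at least $n/2$ such voters. Therefore
$$\operatorname{cost}(S)\le\operatorname{cost}(c)+(10n/k)^{1/p}\Delta,\qquad\operatorname{cost}(c)\ge(n/2)^{1/p}\Delta/2.$$
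The ratio is at most $1+2(20/k)^{1/p}\le1+40k^{-1/p}$. ∎

## 5 Lower bounds on the committee size and distortion

Our lower bounds on the line share one family of profiles, a two-sided version of the nested rankings in [3]. There are candidates $z_0,\dots,z_m$ and groups of voters $G_0,\dots,G_m$. A voter in $G_l$ ranks, in this order:

1. the candidate $z_l$;
2. the candidates with smaller index and the same parity as $l$, by decreasing index;
3. the candidates with smaller index and the opposite parity, by increasing index;
4. the candidates $z_{l+1},\dots,z_m$.

This profile has many consistent placements.

**Lemma 10.** *Let $y_{-1}=y_0=x_0=0$, $y_1>0$, and $y_{l+1}\ge4y_l$ for $1\le l<m$. For $l\ge1$, suppose that $x_l>(y_l+y_{l-2})/2$, and that $x_l\le y_{l+2}/4$ whenever $l+2\le m$. Placing $z_l$ at $(-1)^ly_l$ and $G_l$ at $(-1)^lx_l$ is consistent with the profile.*

*Proof.* The claim is immediate for $G_0$. For $l\ge1$, the distance from $G_l$ to $z_i$ is $|x_l-y_i|$ if $i$ and $l$ have the same parity, and $x_l+y_i$ otherwise.

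The lower bound on $x_l$ gives $|x_l-y_l|<x_l-y_{l-2}$. The distances to the candidates in items 2 and 3, followed by $z_{l+1}$, thus exceed $|x_l-y_l|$ and increase in the stated order. For $i\ge l+2$, we have $y_i-y_{i-1}\ge3y_i/4>2x_l$. Hence $z_i$ is farther than $z_{i-1}$. ∎

In the placements below, positions with index larger than $m$ are ignored.

### 5.1 Lower bounds for the $\ell_p$-cost

Fix $1<p<\infty$ and define
$$q_l=\exp\Big(-16p^2\big((p')^{l/4}-1\big)\Big).$$
The inequalities $(p')^{1/4}-1\ge\frac14\ln p'\ge\frac1{4p}$ and $p^2(p'-1)\ge p+\frac1{p-1}$ give, respectively,
$$q_{l+1}\le e^{-4p}q_l,\qquad q_{l+4}\le e^{-16p}\,q_l\,(q_l/40)^{1/(p-1)}.\tag{4}$$

Let $m=\lfloor\Lambda_p(\frac1{16}\ln n)\rfloor$, which is the largest $l$ with $q_ln\ge1$. For $1\le l\le m$, let $|G_l|=\lfloor q_ln\rfloor\ge q_ln/2$. Since $q_0=1$, (4) gives $\sum_{l\ge1}q_l<1$. The remaining voters form $G_0$.

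**Lemma 11.** *Let $1\le j\le m$ and $t=\frac15(q_j/40)^{1/(p-1)}$. A rule that omits $z_j$ on this profile has 1-distortion at least $(1+t/16)^{1/p}$ under $\ell_p$.*

*Proof.* Write $q=q_j$, and note that $t\le1/5$. For $0<\delta\le t$, set
$$y_l=\delta4^{l-j}\ \ (1\le l<j),\qquad y_j=t,\qquad y_{j+1}=4t,\qquad y_l=4^{l-j-1}\ \ (l\ge j+2).$$
Set $x_l=y_l$, with three exceptions:
$$x_j=1,\qquad x_{j+2}=2+t,\qquad x_{j+3}=8+4t.$$
These values satisfy the conditions of Lemma 10.

Adding candidates can only lower the cost, so we may assume that $S$ contains every candidate except $z_j$. As $\delta\to0$, the distances converge to the following values.

| Group | Distance to $S$ | Distance to $z_j$ |
|---|---|---|
| $G_l$, $l<j$ | $0$ | $t$ |
| $G_j$ | $1$ | $1-t$ |
| $G_{j+1}$ | $0$ | $5t$ |
| $G_{j+2}$ | $2-t$ | $2$ |
| $G_{j+3}$ | $8-4t$ | $8+5t$ |
| $G_{j+i}$, $i\ge4$ | $0$ | at most $4^i$ |

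We compare the sums of $p$-th powers in this limit. Under $S$, the group $G_j$ loses
$$|G_j|\big(1-(1-t)^p\big)\ge nqt/2.$$
We bound the savings of the other groups in three parts.

- The groups $G_l$ with $l<j$, together with $G_{j+1}$, save at most $n(5t)^p=nqt/8$.
- By the mean value theorem and (4), the groups $G_{j+2}$ and $G_{j+3}$ save at most
$$nq_{j+2}\,tp\,(2^{p-1}+9^p)\le nqt\,(20e^{-8})^p\le nqt/8.$$
- By (4), $q_{j+4}\le5e^{-16p}qt$. The remaining groups therefore save at most
$$n\sum_{i\ge4}q_{j+i}4^{ip}\le2n\,256^pq_{j+4}\le10nqt\,(256e^{-16})^p\le nqt/8.$$

Hence $\operatorname{cost}(S)^p-\operatorname{cost}(z_j)^p\ge nqt/8$. The same estimates give
$$\operatorname{cost}(z_j)^p\le n\big(qt/8+q+(2^p+9^p)e^{-8p}q+qt/8\big)\le2nq.$$
The limiting ratio of the $p$-th powers is therefore at least $1+t/16$. ∎

*Proof of the lower bounds in Theorems 1 and 2, and for the line in Theorem 4.* By Lemma 11, a rule that matches $\ell_p$ must elect all of $z_1,\dots,z_m$. This proves Theorem 1.

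For $p=\sqrt{\ln n}$ and $n\ge3$, the inequality $\ln p'\le1/(p-1)$ gives $m\ge\lfloor4(p-1)\ln\frac{17}{16}\rfloor=\Omega(\sqrt{\log n})$. This proves Theorem 2.

For Theorem 4, choose $n$ large enough that $m\ge k+1$. A rule with $k$ seats omits some $z_j$ with $1\le j\le k+1$. In Lemma 11 we then have
$$t\ge\tfrac15(q_{k+1}/40)^{1/(p-1)}=\exp\big(-O_p((p')^{k/4})\big).$$
Since $(1+t/16)^{1/p}\ge1+t/(32p)$, the bound follows. ∎

### 5.2 Lower bound for simultaneous objectives

When the norm may depend on the omitted candidate, geometrically decreasing group sizes suffice.

*Proof of the lower bound in Theorem 3.* Let $K=\lfloor8/(2-\rho)\rfloor+1\ge9$ and $m=\lfloor\log_Kn\rfloor$. Set $|G_l|=K^{m-l}$ for $1\le l\le m$, and put the remaining voters in $G_0$.

Suppose the committee $S$ omits some $z_j$ with $j\ge1$. For small $\delta>0$, take
$$y_l=\delta4^{l-j}\ \ (1\le l<j),\qquad y_l=4^{l-j}\ \ (l\ge j).$$
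Set $x_j=2$, and $x_l=y_l$ for $l\ne j$. Lemma 10 applies. Consider the top-$\ell$ norm with $\ell=|G_j|$, and let $\delta\to0$.

Every voter in $G_j$ is at distance at least $2$ from $S$, so $\operatorname{cost}(S)\ge2\ell$. The distance to $z_j$ is $1$ for the groups $G_0,\dots,G_j$, and at most $1+4^i$ for $G_{j+i}$. Thus
$$\operatorname{cost}(z_j)\le\ell+\sum_{i\ge1}4^i|G_{j+i}|\le\frac{K\ell}{K-4}.$$
The ratio is at least $2-8/K>\rho$. Hence all of $z_1,\dots,z_m$ must be elected. ∎

### 5.3 Lower bound in the plane

We adapt the planar example of [3] by tuning the position of one voter to $p$.

*Proof of the planar lower bound in Theorem 4.* Take candidates $c_i$ and voters $v_i$ for $1\le i\le k+1$, and put $h_i=\delta3^i$. Voter $v_i$ ranks the candidates $c_l$ by increasing $|h_i-h_l|$. These rankings are strict and do not depend on $\delta>0$.

Suppose the rule omits $c_j$, and let $X=k^{1/p}$. For $i\ne j$, place $c_i$ at $(-1,h_i)$ and $v_i$ at $(0,h_i)$. Place $c_j$ at $(1,h_j)$ and $v_j$ at $(1+X,h_j)$. This placement is consistent with the rankings.

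As $\delta\to0$, we have $\operatorname{cost}(c_j)^p\to2k$ and $\operatorname{cost}(S)^p\to k+(X+2)^p$. By convexity, the limiting ratio of these quantities is
$$\frac{1+(1+2k^{-1/p})^p}{2}\ge(1+k^{-1/p})^p.\qquad∎$$
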